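# MODEL-SET IDENTIFICATION WITH AN OPTIMAL UNCERTAINTY BOUND AND OPTIMAL CONFIDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-set identification is considered for a plant that forgets its past after $K$ steps up to an error $\phi$. For $N$ data and a $d$-th order FIR model, the guarantee of Oishi and Kimura adds at least $2(d+1)\phi$ to the fitting error and allows a failure probability of about $(d+1)K/N$. It is shown that one linear program attains the addition $2\phi$ with failure probability about $2K/N$ plus a term of order $d^2\ln N/N$. Neither coefficient 2 can be decreased. The median of three randomized fits attains the addition $3\phi$ with failure probability of order $(K+d^2)/N$, which is optimal among all algorithms for large $N$. Thus memory length and model order contribute additively to the required number of data.

**Keywords:** system identification, modelling errors, dependent data, linear programming, sample complexity

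## 1. INTRODUCTION

A robust controller is designed from a nominal model and a bound on its error. Oishi and Kimura (2002) obtained both from one assumption: the output is within $\phi$ of a signal whose dependence has range $K$. Their algorithm keeps every $K$-th of the $N$ data, that is, $n=\lfloor N/K\rfloor$ of them, and computes the $d$-th order FIR model with the smallest maximum residual $a^*$. Their main theorem bounds the error at a new instant by $a^*+2\phi+\sum_{i=1}^d e_i$, with probability at least $1-(d+1)/(n+1)$. Here $e_i$ measures the sensitivity of the $i$-th coefficient.

Both parts of this guarantee deteriorate with the model order. The sum $\sum e_i$ is never below $2d\phi$, and it can be large even for $\phi=0$. The required number of data is proportional to the product $dK$.

In this paper we remove the sum and replace the product by $K+d^2$. This is done up to a logarithm in the second term for a linear nominal model, and without the logarithm for a median of three linear models. Lower bounds show that the results are sharp. The underlying observation is that the regressor is renewed every $d$ steps, however long the plant remembers. Hence one slowly varying disturbance is observed through many independent regressors. We use the assumption in a causal form, stated in Section 2.1. Section 3.3 shows that the sum can be removed without this form, too.

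The leave-one-out approach has since been developed in scenario optimization and in the theory of interval predictors. For independent data, exact results were given by Campi and Garatti (2008), Garatti *et al.* (2019), and Calafiore (2026); see also Campi *et al.* (2009). Dependent data were considered by Calafiore and Campi (2002), and in recent work the dependence range still multiplies the sample size (Zieglmeier *et al.*, 2026). The uniform bound of Blumer *et al.* (1989), applied to every $K$-th datum, removes $\sum e_i$ but gives a failure probability of order $dK\ln(n/d)/N$. Ziemann and Tu (2022) avoid a multiplicative loss for the mean square error of least squares with martingale noise, which does not provide a worst-case bound. To our knowledge, no additive result is available for the present problem.

Three tools are borrowed. They are the soft local times of Popov and Teixeira (2015), the majority-of-three analysis of Aden-Ali *et al.* (2024) and Rawal and Zhivotovskiy (2026), and a change of measure from differential privacy (McSherry and Talwar, 2007; Dwork *et al.*, 2015). The forms needed here are proved below.

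## 2. IDENTIFICATION FROM DEPENDENT DATA

### 2.1. Identification algorithms

The plant has a scalar input $u_k$ and a scalar output $y_k$. The inputs are independent and identically distributed (i.i.d.) in $[-1,1]$. We write $\boldsymbol x_k=[u_{k-1}\ \dots\ u_{k-d}]^{\mathrm T}$ and call $\{(y_k,\boldsymbol x_k)\}_{k=1}^N$ the record. Throughout, $N\ge K\ge d$, and a new pair is taken at a fixed $k_0\ge N+K$. The letter $c$ denotes positive absolute constants, not always the same.

*Approximate $K$-independence* is assumed in the following form. There exist an unobserved signal $\bar y_k$ with $|y_k-\bar y_k|\le\phi$ and increasing $\sigma$-algebras $\mathcal F_k$ such that:

- **(A1)** $u_{k-1}$, $y_k$, and $\bar y_k$ are $\mathcal F_k$-measurable, and $u_k$ is independent of $\mathcal F_k$.
- **(A2)** The family $\{(\bar y_l,\boldsymbol x_l)\}_{l\ge k+K}$ is independent of $\mathcal F_k$, and the law $Q$ of $(\bar y_k,\boldsymbol x_k)$ does not depend on $k$.

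These conditions hold whenever a causal plant is driven by the input and an i.i.d. noise, and $\bar y_k$ is obtained by truncating its memory to $K$ steps. They are formally stronger than what the proof of Oishi and Kimura needs, because $\bar y_k$ is required to be causal and to forget the whole remote past. The plant may be nonlinear, and $y_k-\bar y_k$ may have infinite memory.

For a set $I$ of instants, let $a(I)$ be the minimum of $a$ over all $(\boldsymbol h,a)$ satisfying

$$|y_k-\boldsymbol x_k^{\mathrm T}\boldsymbol h|\le a,\qquad k\in I. \tag{1}$$

Oishi and Kimura take a minimizer $(\boldsymbol h^*,a^*)$ for $I=\{K,2K,\dots,nK\}$. Their $e_i$ is the maximum of $|h_i-h_i^*|$ under (1) with $a=a^*+2\phi$. Since $|u_k|\le1$, one always has $e_i\ge2\phi$.

Put $M=\lfloor N/d\rfloor$ and $\kappa=\lceil K/d\rceil$. Our first algorithm returns a minimizer $(\boldsymbol h^\circ,a^\circ)$ for $I=\{d,2d,\dots,Md\}$. It does not use the value of $K$.

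**Theorem 1.** *For every $0<\varepsilon\le1$, the inequality $|y_{k_0}-\boldsymbol x_{k_0}^{\mathrm T}\boldsymbol h^\circ|\le a^\circ+2\phi$ fails with probability at most*

$$2(1+\varepsilon)^4\,\frac{\kappa}{M}+\frac{36(d+1)}{\varepsilon^4M}\ln\Big(\mathrm e+\frac{M}{d+1}\Big).$$

*The probability refers to the record and the new pair together.*

When $K/(d^2\ln N)\to\infty$, this bound is $(2+o(1))K/N$ for a suitable $\varepsilon$, so that the factor $d+1$ is replaced by 2. The value $a^\circ$ is computed from more data than $a^*$ and may be larger. Both are at most $a^{\rm all}:=a(\{1,\dots,N\})$, and hence at most the true worst-case error of the best FIR model.

The second algorithm removes the logarithm. Suppose $M\ge6\kappa$, fix a tolerance $\tau>0$, and put $\gamma=\ln(4+4\phi/\tau)$. Let $W_I$ be the span of $\{\boldsymbol x_k\}_{k\in I}$. A *random fit on $I$* is a point drawn uniformly from the polytope

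$$P_I=\{(\boldsymbol h,a)\in W_I\times\mathbb R:\ \text{(1) holds and } a\le a(I)+\tau\}.$$

With $m=\lfloor M/3\rfloor-\kappa$, draw independently random fits $(\boldsymbol h^i,a^i)$ on

$$I_i=\big\{\big((i-1)\lfloor M/3\rfloor+t\big)d:\ t=1,\dots,m\big\},\qquad i=1,2,3.$$

The nominal model $\hat y(\boldsymbol x)$ is the median of $\boldsymbol x^{\mathrm T}\boldsymbol h^1$, $\boldsymbol x^{\mathrm T}\boldsymbol h^2$, and $\boldsymbol x^{\mathrm T}\boldsymbol h^3$.

**Theorem 2.** *The inequality $|y_{k_0}-\hat y(\boldsymbol x_{k_0})|\le a^\circ+2\phi+\tau$ fails with probability at most $c(K+\gamma d^2)/N$. Moreover, for $0<\delta<1$, its conditional failure probability given the record and the fits is at most*

$$c\,\frac{K\ln(2/\delta)+\gamma d^2}{N}$$

*with probability at least $1-\delta$.*

For $\tau=\phi>0$, the uncertainty bound is $a^\circ+3\phi$ and $\gamma=\ln 8$.

### 2.2. Proof of Theorem 1

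Write $p=d+1$ and $\theta=(\boldsymbol h,a)$. Let

$$A_\theta=\{(y,\boldsymbol x):y>\boldsymbol x^{\mathrm T}\boldsymbol h+a\}.$$

We treat violations on this upper side. The lower side follows by reversing the sign of the output.

A sequence of pairs $(\bar y_{(t)},\boldsymbol x_{(t)})$, $t=1,\dots,m$, each with law $Q$, is called *$\kappa$-admissible* if, for every $t$:

- $\boldsymbol x_{(t)}$ is independent of the family of pairs with index less than $t$;
- the $t$-th pair is independent of the family of pairs with index at most $t-\kappa$.

By (A1) and (A2), the pairs at consecutive multiples of $d$ are $\kappa$-admissible. The first lemma shows that such a sequence lies above an independent sample of comparable size, apart from about $\kappa$ points.

**Lemma 1.** *Let $\lambda=m\varepsilon^3/(1+\varepsilon)^3$. From a $\kappa$-admissible sequence and independent auxiliary random variables, one can construct a Poisson process $\Pi$ with intensity $\lambda Q$ and a random integer $X\ge0$ such that:*

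*(i) all but at most $X$ points of $\Pi$ have the form $(y,\boldsymbol x_{(t)})$ with $y\le\bar y_{(t)}$;*

*(ii) $\mathrm EX\le\varepsilon^3\kappa$ and $\mathrm E\,\mathrm e^{X/(6\kappa)}\le2$.*

**Proof.** *Step 1: smoothing.* Let $Q_x$ be the law of the regressor. Let $q(\boldsymbol x,v)$ be the conditional $(1-v)$-quantile of $\bar y$ given $\boldsymbol x$ under $Q$. It is nonincreasing in $v\in(0,1)$. Randomizing independently at atoms, we can write $\bar y_{(t)}=q(\boldsymbol x_{(t)},V_t)$, where $V_t$ is uniform on $(0,1)$ and independent of $\boldsymbol x_{(t)}$.

Take further independent variables $\xi_t$, uniform on $(0,1)$, and $\zeta_t$, exponential with mean one. Put

$$z_t=(\boldsymbol x_{(t)},\,V_t\xi_t^{-1/\varepsilon}).$$

Let $\mathcal G_t$ be generated by $(\boldsymbol x_{(s)},V_s,\xi_s,\zeta_s)$, $s\le t$, and be trivial for $t\le0$. Let $\nu$ be the product of $Q_x$ and the Lebesgue measure on $(0,\infty)$. Denote by $G_t(\cdot\,|\boldsymbol x)$ the conditional law of $V_t$ given $\mathcal G_{t-1}$ and $\boldsymbol x_{(t)}=\boldsymbol x$.

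Since $\boldsymbol x_{(t)}$ is independent of $\mathcal G_{t-1}$, the conditional law of $z_t$ given $\mathcal G_{t-1}$ has the $\nu$-density

$$\rho_t(\boldsymbol x,v)=\frac{\varepsilon}{v}\int_{(0,v]}\Big(\frac wv\Big)^{\varepsilon}G_t(dw|\boldsymbol x)\le\frac\varepsilon v. \tag{2}$$

Since $z_t$ is independent of $\mathcal G_{t-\kappa}$, the conditional mean of $\rho_t$ given $\mathcal G_{t-\kappa}$ is the unconditional density of $z_t$. Thus, for almost every $(\boldsymbol x,v)$ with $v<1$,

$$\mathrm E[\rho_t(\boldsymbol x,v)\,|\,\mathcal G_{t-\kappa}]=\frac{\varepsilon}{1+\varepsilon}. \tag{3}$$

*Step 2: the Poisson process.* Define the soft local time $L_t=\sum_{s\le t}\zeta_s\rho_s$, with $L_0=0$. Take the points $(z_t,L_t(z_t))$, $t=1,\dots,m$. Add those points of an independent Poisson process with intensity $\nu(dz)\,ds$, $s>0$, that lie above the graph of $L_m$. We claim that the union is a Poisson process with intensity $\nu(dz)\,ds$.

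Let $f(z,s)\ge0$ be such that $F=\iint(1-\mathrm e^{-f})\,d\nu\,ds$ is finite. Let $H_t(s)$ be the integral of $1-\mathrm e^{-f}$ over the region between the graphs of $L_{t-1}$ and $L_{t-1}+s\rho_t$. This function is bounded and absolutely continuous, and for almost every $s$,

$$1-H_t'(s)=\int\rho_t(z)\,\mathrm e^{-f(z,\,L_{t-1}(z)+s\rho_t(z))}\,\nu(dz).$$

Therefore

$$\mathrm E\big[\mathrm e^{H_t(\zeta_t)-f(z_t,L_t(z_t))}\,\big|\,\mathcal G_{t-1}\big]=\int_0^\infty(1-H_t'(s))\,\mathrm e^{H_t(s)-s}\,ds=1.$$

Given $\mathcal G_m$, the added points contribute the factor $\exp(-F+\sum_tH_t(\zeta_t))$ to the Laplace functional of the union. By successive conditioning, this functional equals $\mathrm e^{-F}$, which proves the claim.

Keep the points $((\boldsymbol x,v),s)$ with $v<1$ and $s\le\lambda$, and map them to $(q(\boldsymbol x,v),\boldsymbol x)$. The image $\Pi$ is a Poisson process with intensity $\lambda Q$. Let $X$ count the added points that are kept. Property (i) follows from $V_t\xi_t^{-1/\varepsilon}\ge V_t$. Given $\mathcal G_m$, the variable $X$ is Poisson with mean

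$$Y=\int_{v<1}(\lambda-L_m)_+\,d\nu.$$

*Step 3: the number of added points.* Fix $(\boldsymbol x,v)$ with $v<1$ satisfying (3), and put $\beta=v/\varepsilon^2$. By (2), $\beta\rho_t\le1/\varepsilon$, so that $1/(1+\beta\rho_t)\le1-\beta\rho_t\,\varepsilon/(1+\varepsilon)$. Then (3) gives

$$\mathrm E[\mathrm e^{-\beta\zeta_t\rho_t}|\mathcal G_{t-\kappa}]=\mathrm E\Big[\frac1{1+\beta\rho_t}\Big|\mathcal G_{t-\kappa}\Big]\le1-\frac{v}{(1+\varepsilon)^2}.$$

Apply this successively within each residue class of $t$ modulo $\kappa$, and combine the classes by Hölder's inequality. The result is

$$\mathrm E\,\mathrm e^{-\beta L_m/\kappa}\le\exp\Big(-\frac{mv}{\kappa(1+\varepsilon)^2}\Big).$$

By Markov's inequality and the definition of $\lambda$,

$$\mathrm P\big(L_m(\boldsymbol x,v)<\lambda\big)\le\exp\Big(\frac{v\lambda}{\varepsilon^2\kappa}-\frac{mv}{\kappa(1+\varepsilon)^2}\Big)=\exp\Big(-\frac{v\lambda}{\varepsilon^3\kappa}\Big).$$

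For every integer $j\ge1$, Minkowski's integral inequality now gives

$$(\mathrm EY^j)^{1/j}\le\int_0^1\lambda\,\mathrm e^{-v\lambda/(j\varepsilon^3\kappa)}\,dv\le j\varepsilon^3\kappa.$$

The case $j=1$ bounds $\mathrm EX$. We also obtain $\mathrm EY^j\le j!\,(\mathrm e\kappa)^j$. Since $\mathrm e^{1/(6\kappa)}-1\le1/(2\mathrm e\kappa)$, it follows that $\mathrm E\,\mathrm e^{X/(6\kappa)}\le\mathrm E\,\mathrm e^{Y/(2\mathrm e\kappa)}\le2$. □

The next lemma is a standard symmetrization. The class $\{A_\theta\}$ has VC dimension at most $p$ (Dudley, 1978). Hence it cuts at most $\sum_{i\le p}\binom Ji$ subsets out of any $J$ points (Sauer, 1972).

**Lemma 2.** *For a Borel set $B$, put*

$$\Delta_B=\sup_\theta\big[\lambda Q(A_\theta\cap B)-(1+\varepsilon)\Pi(A_\theta\cap B)\big]\ge0.$$

*Then $\mathrm E\exp(4\varepsilon\Delta_B/9)\le(\mathrm e+2\mathrm e\lambda Q(B)/p)^p$.*

**Proof.** The supremum can be restricted to rational $\theta$ and is thus measurable. Put $s=4\varepsilon/9$, and let $\Pi'$ be an independent copy of $\Pi$. By Jensen's inequality, replacing $\lambda Q$ by $\Pi'$ does not decrease the expectation.

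Given the superposition of $\Pi$ and $\Pi'$, its points are assigned to the two processes by independent fair coins. Furthermore,

$$\tfrac12\big(\mathrm e^s+\mathrm e^{-(1+\varepsilon)s}\big)\le\exp\big(-\varepsilon s/2+(1+\varepsilon/2)^2s^2/2\big)\le1.$$

Bound the supremum of the exponentials by their sum over the subsets cut out by the class. Each subset contributes at most one in expectation. The number $J$ of points of the superposition in $B$ is Poisson with mean $2\lambda Q(B)$, and so

$$\mathrm E\sum_{i\le p}\binom Ji=\sum_{i\le p}\frac{(2\lambda Q(B))^i}{i!}\le\Big(1+\frac{2\lambda Q(B)}p\Big)^p\sum_{i\le p}\frac{p^i}{i!}.$$

The last sum is at most $\mathrm e^p$. □

If $A_\theta$ contains no pair of the admissible sequence, then $\Pi(A_\theta)\le X$ by Lemma 1(i). Simultaneously for all such $\theta$, we therefore have

$$\lambda Q(A_\theta\cap B)\le(1+\varepsilon)X+\Delta_B. \tag{4}$$

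To complete the proof of the theorem, take $m=M$ and $\theta=(\boldsymbol h^\circ,a^\circ+\phi)$, and let $B$ be the whole space. Since $|y_k-\bar y_k|\le\phi$, inequality (4) applies. A failure on the upper side implies $(\bar y_{k_0},\boldsymbol x_{k_0})\in A_\theta$, and this pair is independent of the record by (A2). By the two lemmas, Jensen's inequality, and $2\mathrm e\lambda\le M$, such a failure has probability at most

$$\mathrm EQ(A_\theta)\le\frac1\lambda\Big[(1+\varepsilon)\varepsilon^3\kappa+\frac{9p}{4\varepsilon}\ln\Big(\mathrm e+\frac Mp\Big)\Big].$$

Adding the lower side and using $(1+\varepsilon)^3\le8$ in the second term gives Theorem 1. □

Only the feasibility of $(\boldsymbol h^\circ,a^\circ)$ was used. Hence Theorem 1 also covers any other FIR model computed from the record, with its maximum residual in place of $a^\circ$.

### 2.3. Proof of Theorem 2

Known results on majority votes require independent voters. Our three fits need not be independent, because $y_k-\bar y_k$ can carry information from one group to the next. Randomization allows us to compare them with independent fits.

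Put $\mu=(\tau+2\phi)/p$. Let $\pi_I$ be the probability measure with density proportional to $\mathrm e^{-a/\mu}$ on

$$C_I=\{(\boldsymbol h,a)\in W_I\times\mathbb R:\ |\bar y_k-\boldsymbol x_k^{\mathrm T}\boldsymbol h|\le a,\ k\in I\}.$$

It depends only on the pairs $(\bar y_k,\boldsymbol x_k)$, $k\in I$.

**Lemma 3.** *Fix the values of all signals, and let $(\boldsymbol h,a)$ be a random fit on $I$. The law of $(\boldsymbol h,a+\phi)$ is at most $\mathrm e^{\gamma p}\pi_I$.*

**Proof.** Let $D(t)$ be the volume in $W_I\times\mathbb R$ of the set defined by (1) and $a\le a(I)+t$. Contracting this convex set toward a minimizer shows that $D(t)\le\max\{1,(t/\tau)^p\}D(\tau)$.

Every point of $C_I$ satisfies (1) after $a$ is increased by $\phi$. Thus the normalizing constant $Z$ of $\pi_I$ obeys

$$Z\le\mathrm e^{(\phi-a(I))/\mu}\int_0^\infty D(\mu t)\,\mathrm e^{-t}dt\le\mathrm e^{(\phi-a(I))/\mu}D(\tau)\big(1+p!\,(\mu/\tau)^p\big).$$

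The polytope $P_I$ shifted by $\phi$ lies in $C_I$, and its last coordinate is at most $a(I)+\tau+\phi$. The ratio of the two densities is therefore at most

$$\frac{Z\,\mathrm e^{(a(I)+\tau+\phi)/\mu}}{D(\tau)}\le\mathrm e^p+p!\Big(\frac{\mathrm e}{p}\Big)^p\Big(1+\frac{2\phi}\tau\Big)^p.$$

For $p\ge2$ we have $p!(\mathrm e/p)^p\le\mathrm e\sqrt p\le2^p$ and $\mathrm e^p\le4^p-2^p$. Hence the ratio is at most $4^p-2^p+(2+4\phi/\tau)^p\le(4+4\phi/\tau)^p$. □

The following lemma adapts the moment recursion of Rawal and Zhivotovskiy (2026) so that exceptional points are allowed.

**Lemma 4.** *Let $b\ge0$. Let $A$ and $A'$ be independent random sets, each satisfying*

$$\mathrm E\exp\big(\tfrac49(\lambda Q(A\cap B)-2b)\big)\le(\mathrm e+2\mathrm e\lambda Q(B)/p)^p \tag{5}$$

*for every Borel set $B$. Then $\mathrm E\big[(\lambda Q(A\cap A'))^l\big]\le(c(b+l))^l$ for every integer $l\ge p$.*

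**Proof.** Let $\mathcal E$ be an event of probability $w>0$, and put $g(z)=\mathrm P(z\in A\,|\,\mathcal E)$. For $0<s<1$, take $B=\{g>s\}$ and $\eta=\lambda Q(B)$. By (5) and Jensen's inequality conditional on $\mathcal E$,

$$s\eta\le\mathrm E[\lambda Q(A\cap B)\,|\,\mathcal E]\le2b+\tfrac94\big[\ln(1/w)+p+p\ln(1+2\eta/p)\big].$$

Since $\ln(1+t)\le4t^{1/4}$, this implies $\eta\le c(b+p+\ln(1/w))s^{-4/3}$. Integrate against $\frac32s^{1/2}ds$ and use $\ln(1/w)\le2l\,w^{-1/(2l)}$ to obtain

$$\lambda\int g^{3/2}\,dQ\le c(b+l)\,w^{-1/(2l)}. \tag{6}$$

Define $w_j=\mathrm P(z_1,\dots,z_j\in A)$, with $w_0=1$, and $\alpha_j=3/2+j/(2l)$. Apply (6) to $\mathcal E=\{z_1,\dots,z_{j-1}\in A\}$. Since $w_j=w_{j-1}g(z_j)$ and $\alpha_j\ge3/2$,

$$\lambda\int w_j^{\alpha_j}\,Q(dz_j)\le c(b+l)\,w_{j-1}^{\alpha_{j-1}}.$$

This is trivially true when $w_{j-1}=0$. Iteration gives $\lambda^l\int w_l^2\,dQ^l\le(c(b+l))^l$, and the same holds for the corresponding function $w_l'$ of $A'$. Independence gives $\mathrm E[Q(A\cap A')^l]=\int w_lw_l'\,dQ^l$. The Cauchy–Schwarz inequality finishes the proof. □

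We turn to the theorem. The groups $I_i$ are more than $K$ apart, so their three families of pairs $(\bar y_k,\boldsymbol x_k)$ are independent by (A2). Apply Lemma 1 to each group with $\varepsilon=1$ and separate auxiliary variables. This gives $\Pi_i$ and $X_i$, with $\lambda=m/8\ge cN/d$. Put

$$\theta_i=(\boldsymbol h^i,a^i+\phi),\qquad T=\lambda Q(A_{\theta_1}\cap A_{\theta_2}).$$

Consider also a *reference experiment*, with expectation $\mathrm E_0$, in which each $\theta_i$ is drawn from $\pi_{I_i}$ instead. In it, the triples $(\Pi_i,X_i,\theta_i)$ are independent. Fix $b\ge0$, and let $A_i$ be $A_{\theta_i}$ if $X_i\le b$ and empty otherwise. By (4) and Lemma 2, these sets satisfy (5). Lemmas 3 and 4 now give, for $l\ge p$,

$$\mathrm E[T^l;\,X_1,X_2\le b]\le\mathrm e^{2\gamma p}\,\mathrm E_0[T^l;\,X_1,X_2\le b]\le\mathrm e^{2\gamma p}(c(b+l))^l. \tag{7}$$

Choose $b=6\kappa\ln(4/\delta)$ and $l=\lceil\gamma p+\ln(1/\delta)\rceil$. Lemma 1(ii) gives $\mathrm P(X_i>b)\le\delta/2$. Markov's inequality applied to (7) then shows that

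$$T\le c\,(\kappa\ln(2/\delta)+\gamma p) \tag{8}$$

with probability at least $1-2\delta$.

Since $a^i\le a^\circ+\tau$, a failure on the upper side places $(\bar y_{k_0},\boldsymbol x_{k_0})$ in at least two of the sets $A_{\theta_i}$. This pair is independent of the record and the fits. Counting three pairs of groups and two sides, the conditional failure probability is at most a sum of six terms of the form $T/\lambda$. Using (8) with $\delta/12$ in place of $\delta$, and $\kappa d\le2K$, we obtain the second assertion. Integration over $\delta$ gives the first. □

## 3. DISCUSSION

We examine whether the results can be improved. In Sections 3.1 and 3.2, an *algorithm* is any rule, possibly randomized, that maps the record and $\boldsymbol x_{k_0}$ to an interval. It fails when $y_{k_0}$ is outside the interval. It need not be linear, and it may know $K$, $\phi$, $k_0$, and the input law. All plants constructed below are time-invariant and satisfy (A1) and (A2).

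### 3.1. Minimality of the uncertainty bound

The term $2\phi$ cannot be reduced, however many data are available.

**Theorem 3.** *Let $\phi>0$ and $k_0\ge2N$. Suppose that the half-width returned by an algorithm is always less than $a^{\rm all}+2\phi$. Then it fails with probability at least $1/40$ for some plant and input law.*

**Proof.** Let the inputs be fair signs. Let $\sigma_k$ be a stationary sequence of signs, independent of the input, which at each step is redrawn by a fair coin with probability $1/N$. For $b=\pm1$, consider

$$y_k=\phi(b+\sigma_k)u_{k-1},\qquad\bar y_k=\phi b\,u_{k-1}.$$

The event $\{\sigma_1=\dots=\sigma_N=-b,\ \sigma_{k_0}=b\}$ has probability at least $\frac14\mathrm e^{-1}(1-\mathrm e^{-1})>1/20$. On it, all recorded outputs vanish, $a^{\rm all}=0$, and $y_{k_0}=2\phi b\,u_{k_0-1}$. Conditional on this event, the algorithm sees the same distribution for both values of $b$, and its interval misses one of $\pm2\phi$. For one value of $b$, the conditional failure probability is thus at least $1/2$. □

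### 3.2. Minimality of the failure probability

**Theorem 4.** *Suppose that the half-width returned by an algorithm never exceeds $a^{\rm all}+C$, where $C$ does not depend on the data. Then each of*

$$\frac{2K}{N+3K}\qquad\text{and}\qquad\frac cN\Big(K+d\min\Big\{d,\frac{\ln N}{\ln(2d)}\Big\}\Big)$$

*is a lower bound on its failure probability for some plant and input law with $\bar y_k=y_k$.*

The leading coefficient 2 in Theorem 1 is therefore optimal. The order $(K+d^2)/N$ in Theorem 2 is optimal for all $N$ if $K\ge d^2$, and for all $K$ if $N\ge(2d)^d$.

**Proof.** *First bound.* Let the inputs be fair signs, and let $\omega_k$ be i.i.d. uniform on $[-1,1]$. Put $g(\omega)=\operatorname{sign}(\omega)|\omega|^K$. Let $\omega_k^*$ be the element of largest modulus among $\omega_{k-K+1},\dots,\omega_k$. For $B>0$, define

$$y_k=B\,g(\omega_k^*)\,u_{k-1}.$$

Given the record and $\boldsymbol x_{k_0}$, the new output is uniform on $[-B,B]$. The algorithm thus succeeds with probability at most $(\mathrm Ea^{\rm all}+C)/B$.

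Choosing $h_1$ as the midpoint of the observed gains, and the other coefficients as zero, shows that $a^{\rm all}$ is at most half their range. The record involves $N+K-1$ variables $\omega_k$. Their maximum is $2U-1$, where $U$ is the maximum of as many uniform variables on $[0,1]$. By symmetry and $2U-1\le U^2$,

$$\frac{\mathrm Ea^{\rm all}}B\le\mathrm E\,g(2U-1)\le\mathrm EU^{2K}=1-\frac{2K}{N+3K-1}.$$

Taking $B$ large gives the first bound.

*Second bound.* We hide signs in rare events, as in Ehrenfeucht *et al.* (1989), and arrange that each event stays in the regressor for many steps. Put $r=\min\{(d+1)/2,\ \ln N/(2\ln(2d))\}$. If $r<3$, the first bound suffices because $N\ge K\ge d$. Otherwise Bertrand's postulate gives an odd prime $\ell$ with $r/2\le\ell\le r$.

For $j=1,\dots,(\ell-1)/2$, define the word $w_j=(\cos(2\pi jt/\ell))_{t=1}^{\ell}$. These words are distinct, have no zero entry, and are permutations of each other.

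Let the input be zero with probability $1-\eta$. Otherwise let it be $\cos(2\pi t/\ell)$, with $t$ uniform on $\{1,\dots,\ell\}$. The probability that $\ell$ given inputs form $w_j$ does not depend on $j$, is proportional to $\eta^\ell$, and is at least $(\eta/\ell)^\ell$. Since $N\ge(2d)^{2\ell}$, some $\eta\le1/d$ makes it equal to $1/(4N)$.

A regressor has *type $j$* if it consists of $i$ zeros, then $w_j$, then zeros, for some $0\le i\le d-\ell$. Take independent fair signs $s_j$ and a number $B>\ell C$, and put

$$h_t=\frac{2B}{\ell}\sum_js_j\cos\frac{2\pi jt}{\ell},\qquad t=1,\dots,d.$$

Then $\sum_t|h_t|\le Bd$. For a regressor of type $j$, orthogonality gives $\boldsymbol x^{\mathrm T}\boldsymbol h=Bs_j\cos(2\pi ji/\ell)$. Its modulus is at least $B\sin(\pi/(2\ell))\ge B/\ell$.

Let $\omega_k$ now be i.i.d. fair signs. Define $y_k=\boldsymbol x_k^{\mathrm T}\boldsymbol h+Bd\,\omega_k$ if $\boldsymbol x_k$ has a type, and $y_k=0$ otherwise. Every residual of $\boldsymbol h$ is at most $Bd$, so $a^{\rm all}\le Bd$.

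The recorded regressors involve fewer than $2N$ inputs. Hence type $j$ is absent from the record with probability at least $1/2$, and in that case the record does not depend on $s_j$. Independently, $\boldsymbol x_{k_0}$ has type $j$ with probability

$$\frac{(d-\ell+1)(1-\eta)^{d-\ell}}{4N}\ge\frac{d}{8\mathrm eN}.$$

When both events occur, $y_{k_0}$ takes four equally likely values given what the algorithm sees. The extreme two differ by more than $2(Bd+C)$, so at least one is missed. Summing over $j$ gives a failure probability of at least $cd\ell/N$ on average over the signs $s_j$, and hence for some fixed signs. The larger of this and the first bound yields the claim. □

### 3.3. Relaxation of the assumption

Causality of $\bar y_k$ was needed to exploit data closer than $K$ in time. It is not needed to remove $\sum e_i$. We drop (A1) and (A2), and keep $|y_k-\bar y_k|\le\phi$ and the following two properties:

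- The process $\{(y_k,\boldsymbol x_k)\}$ is stationary, which expresses time invariance.
- Pairs $(\bar y_k,\boldsymbol x_k)$ at instants at least $K$ apart are i.i.d., as in the proof of Oishi and Kimura.

Let $r=\lfloor n/4\rfloor\ge1$, and draw $J$ uniformly from $\{0,\dots,r-1\}$. Construct $\hat y$ from random fits on the groups $\{(J+(i-1)r+t)K:\ t=1,\dots,r\}$, $i=1,2,3$.

**Theorem 5.** *Under these assumptions, the inequality $|y_{k_0}-\hat y(\boldsymbol x_{k_0})|\le a^*+2\phi+\tau$ fails with probability at most $c\gamma d/n$.*

**Proof.** It suffices to treat the bound $\max_ia^i+2\phi$, which is no larger. By stationarity, its failure probability is unchanged if we use the groups for $J=0$ and test at $k_0-JK$. The $r$ pairs $(\bar y_k,\boldsymbol x_k)$ at the possible test instants are i.i.d. and independent of the corresponding pairs in the groups.

Apply Section 2.3 with $\kappa=1$, $m=r$, and $\lambda=r/8$. Let $T'$ count the test pairs in $A_{\theta_1}\cap A_{\theta_2}$. In the reference experiment, $T'$ is binomial with mean $8T$ given the triples $(\Pi_i,X_i,\theta_i)$. Its conditional $l$-th moment is therefore at most $(8T+l)^l$.

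Lemma 3 holds with all signals fixed, including the test pairs. Hence (7) and (8) remain valid with $T'$ in place of $T$, and $\mathrm ET'\le c\gamma p$. The failure probability is at most a sum of six terms of the form $\mathrm ET'/r$. □

## 4. EXAMPLE

Two plants with $\phi=0$ show that both losses actually occur in the algorithm of Oishi and Kimura.

First, let the inputs be uniform on $\{-1,0,1\}$. Let $y_k=1$ if $\boldsymbol x_k=0$, and $y_k=0$ otherwise. Once a zero regressor is among the retained data, $a^*=1$ and every $\boldsymbol h$ with $\sum|h_i|\le1$ is optimal. Hence $e_i\ge1$, and their uncertainty bound is at least $d+1$. The bound of Theorem 1 is at most 1.

Second, let the inputs be uniform on $[-1,1]$. Let the output be that of a $d$-th order FIR system plus the average of the last $K$ samples of a Gaussian white noise. For $n>d$, their program almost surely has a unique solution with exactly $d+1$ support constraints. Then $e_i=0$, and the failure probability is exactly $(d+1)/(n+1)$ for every $K$; see Garatti *et al.* (2019). With $N=nK$ and $K\to\infty$, the bound of Theorem 1, optimized over $\varepsilon$, tends to $2/n$ for every $d$. For $d=100$, $n=10^4$, and $K=10^6$, the choice $\varepsilon=1$ gives less than $0.38\%$, against $1.01\%$.

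The other constants have not been optimized. For small problems, such as the pendulum of Oishi and Kimura with $d=3$, $K=6$, and $N=2400$, their confidence level remains numerically better.

## 5. CONCLUSION

Under approximate $K$-independence in its causal form, the sensitivity terms in the uncertainty bound are unnecessary, and the remaining addition $2\phi$ is the smallest possible. With the addition $3\phi$, the optimal failure probability is of order $(K+d^2)/N$ for large $N$. A single linear program attains the optimal leading term $2K/N$ when the memory is long. Two questions remain open. One is whether a single linear model can attain the order $(K+d^2)/N$ without a logarithm. The other is the exact order when $K<d^2$ and $N<(2d)^d$.
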